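# Universal Actuator Schedules for Linear Dynamical Systems With Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time linear systems with $N$ states and $L$ actuators, of which at most $s<L$ may be active at a time. We ask whether the active actuators can be fixed before the system is known without making control expensive. We show that, with high probability, one random periodic schedule serves all systems of these dimensions at once. Every finitely supported input can be replaced by an input that follows the schedule, starts $M$ steps earlier, ends $M$ steps later, and produces exactly the same final state. For $0<\epsilon\le1/2$, the energy grows by a factor of at most $L/((1-\epsilon)s)$, with $M$ and the period of order $\epsilon^{-2}(L/s)N\log^5(NL/\epsilon)$. The input values depend on the system, but the schedule does not. With one more logarithm, the same factor holds for the peak amplitude. The factor $L/s$ cannot be improved, and $M\ge N(L-s)/(2s)$ is necessary. For fixed $L$ and a fixed energy factor, every such schedule needs $M$ of order at least $N(\log N)^{1/6}$.

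**Index Terms:** Linear dynamical systems, sparse control, actuator scheduling, controllability Gramian, bounded inputs.

## I. Introduction

A controller that reaches its actuators over a shared link can often address only a few of them at a time. Joseph and Murthy [1] determined when this restriction preserves controllability: a controllable system with transfer matrix $D\in\mathbb R^{N\times N}$ remains controllable with $s\geq1$ active actuators per step exactly when $s\ge N-\operatorname{Rank}D$.

Their proof divides the actuators into groups of size $s$ and holds each group for $N$ consecutive steps. When $D$ is invertible, this schedule uses nothing about the system except its dimensions, so it works for all such controllable systems simultaneously. This property is useful in several settings:

- The time slots of a network may be allocated before the plant is identified.
- The plant may be replaced while the communication protocol stays in place.
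- A schedule agreed in advance removes the need to transmit the support of each input.

However, the argument in [1] concerns only rank. Example 2 below shows that cycling through the groups can cost a factor exponential in $N$. This paper asks whether some other system-independent schedule is efficient for every system.

### A. Related Literature

*1) Scheduling under an average budget:* Siami, Olshevsky and Jadbabaie [2] approximate the controllability Gramian using few actuators on average. Their schedules are computed from the system matrices. They also observe that a small per-step budget cannot give such an approximation over the same horizon in general. We therefore allow the horizon to grow by an additive margin.

*2) Scheduling under a per-step budget:* Greedy designs for this constraint appear in [3]–[5], and [6] is a recent survey. These designs also use the model, and their energy guarantees, where available, involve system-dependent quantities. Kondapi et al. [4] observed numerically that the average energy grows by about $L/s$ for random systems. We obtain this factor in the worst case, with one schedule for all systems. To our knowledge, the efficiency of such a common schedule has not been studied.

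*3) Sampling sums of exponentials:* Our problem reduces to a sampling inequality for linear recurrence sequences. Related inequalities for frequencies on a grid appear in [7]–[9]. Off-grid frequencies and low-rank Hankel matrices are studied in [10], [11]. An estimate whose error is proportional to the energy of the whole observation window does not suffice here, because modes off the unit circle can place almost all of that energy at the ends. We must bound the interior of the window by the samples alone.

*4) Origins of the tools:* Shift invariance was used to bound leverage scores by Erdélyi, Musco and Musco [12]. It was used to obtain small Fourier $\ell_1$ norms by Ostrovskii [13], following Juditsky and Nemirovski. Reweighting rows to reduce leverage is due to Cohen et al. [14]. Our probabilistic estimates adapt Maurey's empirical method and the chaining arguments of [7]–[9]. Olevskii and Ulanovskii [15] used additive structure as an obstruction to universal sampling, and our lower bound adapts Szemerédi's cube argument [16]. The main new step is a log-concave, system-dependent weight that removes the error at the ends of the window.

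### B. Our Contributions

We address three questions.

- **Q1.** Can one schedule reproduce the effect of every input on every system, with a bounded increase in energy?
- **Q2.** Can it do so with a bounded increase in amplitude? Amplitude constraints were left for future work in [1].
- **Q3.** How much additional cost and time are unavoidable?

Sections III and IV answer Q1 and Q2 positively. The cost factor is arbitrarily close to $L/s$, and the additional time is linear in $NL/s$ up to logarithms. Section V shows that $L/s$ is the smallest possible factor. It also shows that, for energy, the additional time must be superlinear in $N$.

**Notation:** We write $[L]=\{1,\dots,L\}$. Intervals of time are finite sets of consecutive integers, and $[a,b]^{+M}=[a-M,b+M]$. The $\ell_q$ norm of a sequence $y$ on a set $I$ is $\|y\|_{q,I}$. Products of sequences are entrywise, and $*$ denotes convolution. The $j$th column of $H$ is $H_j$, and $H_{\mathcal S}$ consists of the columns indexed by $\mathcal S$. The symbols $C,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.

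## II. System Model

The state evolves as
$$x_k=Dx_{k-1}+Hh_k,\qquad D\in\mathbb R^{N\times N},\quad H\in\mathbb R^{N\times L}.$$
Throughout, $1\le s<L$ and $p=s/L$. A *schedule* is a sequence $\mathcal S=(\mathcal S_k)_{k\in\mathbb Z}$ of subsets of $[L]$ with $|\mathcal S_k|\le s$. An input *follows* $\mathcal S$ if each $h_k$ is supported on $\mathcal S_k$. The set of times assigned to actuator $j$ is $T_j=\{k:j\in\mathcal S_k\}$. Norms of inputs are taken over all times and actuators.

**Definition 1 (Universal schedule).** A schedule is *$(N,M,\Gamma)$-universal in energy* if the following holds for every $D$ and $H$ of the above sizes. For every interval $I=[a,b]$ and every input $u$ supported on $I$, there is an input $h$ that is supported on $I^{+M}$, follows the schedule, and satisfies
$$\sum_{k\in I^{+M}}D^{b+M-k}Hh_k=\sum_{k\in I}D^{b+M-k}Hu_k \tag{1}$$
and $\|h\|_2^2\le\Gamma\|u\|_2^2$. It is *$(N,M,\Gamma)$-universal in amplitude* if the same holds with $\|h\|_\infty\le\Gamma\|u\|_\infty$.

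Equation (1) says that, from a common initial state, the two trajectories agree from time $b+M$ onward. We call $M$ the *margin* and $\Gamma$ the *cost factor*. Given the system and $u$, the cheapest $h$ is found by least squares or linear programming.

Let $\mathcal E_N$ be the set of sequences $y_k=z^{\mathsf T}A^kv$, $k\in\mathbb Z$, with $z,v\in\mathbb R^N$ and $A\in\mathbb R^{N\times N}$ invertible. Equivalently, $\mathcal E_N$ is the union of all shift-invariant spaces of real sequences of dimension at most $N$. The difference of two members of $\mathcal E_N$ lies in $\mathcal E_{2N}$.

**Proposition 1.** *Let $q=2$ for energy and $q=1$ for amplitude. A schedule is $(N,M,\Gamma)$-universal if and only if*
$$\|y\|_{q,I}^q\le\Gamma\,\|y\|_{q,\,T_j\cap I^{+M}}^q \tag{2}$$
*for all $j\in[L]$, all intervals $I$, and all $y\in\mathcal E_N$.*

*Proof.* For $z\in\mathbb R^N$, put $y^{(j)}_k=z^{\mathsf T}D^{b+M-k}H_j$. The right sides of (1) with cost at most $1$ form a compact convex set. So do the left sides with cost at most $\Gamma$. Their support functions at $z$ are, respectively,
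$$\Big(\sum_j\|y^{(j)}\|_{q,I}^q\Big)^{1/q}\quad\text{and}\quad\Big(\Gamma\sum_j\|y^{(j)}\|_{q,\,T_j\cap I^{+M}}^q\Big)^{1/q}.$$
Universality means that the first set always lies in the second, or equivalently that the first function never exceeds the second. Condition (2) implies this for invertible $D$. It follows for singular $D$ by continuity, since only nonnegative powers occur. For the converse, take $D=A^{-1}$ and let $H$ have a single nonzero column. ∎

**Example 1.** A margin is needed on both sides. Let $N=1$ and $D=\lambda>0$, and suppose that the only effective actuator is idle at time $0$. Replacing a unit impulse at time $0$ requires $\sum_{k\ne0}\lambda^{-k}h_k=1$. If only later times are used, the cost diverges as $\lambda\to\infty$. If only earlier times are used, it diverges as $\lambda\to0$.

**Example 2.** Let $G=L/s$ be an integer. Cycle through $G$ disjoint groups, holding each for $\tau$ steps. The case $\tau=1$ is round robin, and $\tau=N$ repeats the schedule of [1].

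The middle $k_0$ of an idle run of actuator $j$ is at distance at least $(G-1)\tau/2\ge G\tau/4$ from $T_j$. The sequence
$$y_k=\cos^{N-1}\frac{\pi(k-k_0)}{G\tau}$$
is a sum of $N$ exponentials, so it belongs to $\mathcal E_N$. It satisfies $y_{k_0}=1$ and $y_k^2\le2^{1-N}$ on $T_j$. Taking $I=\{k_0\}$ in (2), we see that universality in energy requires
$$\Gamma M\ge2^{N-2},$$
whatever the holding time $\tau$.

## III. Universal Schedules With Near-Optimal Energy

This section answers Q1. The *random schedule of period $P$* is obtained by drawing $\mathcal S_1,\dots,\mathcal S_P$ independently and uniformly from the $s$-element subsets of $[L]$ and repeating them periodically.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, and let the positive integers $N,M,P$ satisfy*
$$C\epsilon^{-2}\,\frac Ls\,N\log^5(PL)\le M\le P .$$
*With probability at least $1-1/P$, the random schedule of period $P$ satisfies*
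$$\|y\|^2_{2,\,T_j\cap I^{+M}}\ge(1-\epsilon)p\,\|y\|^2_{2,I},\qquad \|y\|^2_{2,\,T_j\cap I}\le(1+\epsilon)p\,\|y\|^2_{2,I^{+M}} \tag{3}$$
*for all $j\in[L]$, all intervals $I$, and all $y\in\mathcal E_N$. In particular, it is $(N,M,\Gamma)$-universal in energy with*
$$\Gamma=\frac{L}{(1-\epsilon)s}.$$

*Proof.* See Appendix A. ∎

Several remarks are in order.

- One may take $P=M=O(\epsilon^{-2}(L/s)N\log^5(NL/\epsilon))$. Neither number depends on the duration of the input.
- The system may be chosen after the schedule is revealed. It may be unstable, singular or nondiagonalizable, and its eigenvalues need not be separated.
- The condition $s\ge N-\operatorname{Rank}D$ of [1] does not appear, because the reference input in (1) is idle during the last $M$ steps.

### A. Controllability Gramians

Define the fully actuated and scheduled Gramians by
$$W_K=\sum_{k=0}^{K-1}D^kHH^{\mathsf T}(D^k)^{\mathsf T},\qquad W^{\mathcal S}_K=\sum_{k=1}^{K}D^{K-k}H_{\mathcal S_k}H_{\mathcal S_k}^{\mathsf T}(D^{K-k})^{\mathsf T}.$$

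**Corollary 1.** *If (3) holds, then every system with $N$ states satisfies, for all $K\ge1$,*
$$W^{\mathcal S}_{K+2M}\succeq(1-\epsilon)\frac sL\,D^MW_K(D^M)^{\mathsf T}.$$

*Proof.* This is the inequality between the support functions in Proposition 1, with $I=[M+1,M+K]$. ∎

If $D$ is orthogonal, each eigenvalue of $W^{\mathcal S}_{K+2M}$ is therefore at least $(1-\epsilon)s/L$ times the corresponding eigenvalue of $W_K$.

### B. An Explicit Schedule

When $G=L/s$ is an integer, randomness can be avoided at the price of a nearly quadratic margin. Split the actuators into $G$ groups of size $s$, and label the groups by the $G$th roots of unity. Let $P\equiv1\pmod G$ be prime, and let $\chi$ be a multiplicative character modulo $P$ of order $G$. At time $k$, activate the group labelled $\chi(k)$. If $P$ divides $k$, activate no group.

**Proposition 2.** *If $0<\epsilon\le1/2$ and $P\ge C(GN/\epsilon)^2\log^4P$, this schedule satisfies (3) with $M=P$.*

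*Proof.* See the end of Appendix A. ∎

## IV. Inputs With Bounded Amplitude

We turn to Q2. An energy bound allows the replacement input to concentrate on a few instants. The next theorem shows that such concentration can be avoided.

**Theorem 2.** *There is an absolute constant $C$ such that, if $0<\epsilon\le1/2$ and*
$$C\epsilon^{-2}\,\frac Ls\,N\log^6(PL)\le M\le P,$$
*then, with probability at least $1-2/P$, the random schedule of period $P$ is $(N,M,\Gamma)$-universal in amplitude with $\Gamma=L/((1-\epsilon)s)$.*

*Proof.* See Appendix B. ∎

Let $\mathcal R_K$ be the set of states reachable from the origin in $K$ steps with inputs of amplitude at most $1$. Let $\mathcal R^{\mathcal S}_K$ be the corresponding set for inputs that also follow $\mathcal S$.

**Corollary 2.** *For a schedule satisfying the conclusion of Theorem 2, every system with $N$ states satisfies, for all $K\ge1$,*
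$$\mathcal R^{\mathcal S}_{K+2M}\supseteq(1-\epsilon)\frac sL\,D^M\mathcal R_K .$$
*If inputs of amplitude at most $1$ can steer every state to every other state, then so can inputs of amplitude at most $1$ that follow $\mathcal S$.*

*Proof.* The inclusion is Definition 1 after scaling. Under the second hypothesis $D$ is invertible, since $z^{\mathsf T}D=0$ with $z\ne0$ would keep $z^{\mathsf T}x_k$ bounded for $k\ge1$. Choose an input that steers $\Gamma D^Mx_{\rm init}$ to $\Gamma D^{-M}x_{\rm final}$, divide it by $\Gamma$, and replace it using (1). The resulting input steers $x_{\rm init}$ to $x_{\rm final}$ and has amplitude at most $1$. ∎

## V. Lower Bounds on the Cost and the Margin

The following result answers Q3. It applies to all schedules, periodic or not.

**Theorem 3.** *If a schedule is $(N,M,\Gamma)$-universal in energy or in amplitude, then*
$$\Gamma\ge\frac Ls\qquad\text{and}\qquad M\ge\frac{N(L-s)}{2s}. \tag{4}$$
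*If it is universal in energy, then also*
$$M\ge c\,N(\log N)^{1/6}, \tag{5}$$
*where $c>0$ depends only on $L$ and $\Gamma$.*

*Proof.* See Appendix C. ∎

This has two consequences.

- For $s\le L/2$ and fixed $\epsilon$, the smallest margins allowed by Theorems 1 and 2 are optimal up to logarithmic factors.
- Fix $s<L$ and $\Gamma>L/s$. For large $N$, the least margin of a schedule that is universal in energy lies between constant multiples of $N(\log N)^{1/6}$ and $N(\log N)^5$. In contrast, the schedule of [1] attains full rank in $\lceil L/s\rceil N$ steps for all controllable systems with invertible $D$.

## VI. Conclusions

One periodic schedule reproduces the effect of full actuation on all linear systems of given dimensions. Its cost factor, in energy or in amplitude, can be arbitrarily close to the optimal value $L/s$, with a margin nearly linear in $N$. For energy, a linear margin is impossible. We have not determined the exact power of the logarithm, nor whether a linear margin is possible for amplitude.

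## Appendix A: Proof of Theorem 1

For a finitely supported sequence $f$, define
$$\|f\|_{\mathbb A}=\int_0^1\Big|\sum_kf_ke^{-2\pi\mathrm ik\theta}\Big|\,d\theta .$$
This norm is invariant under translation and satisfies
$$\|f\|_\infty\le\|f\|_{\mathbb A},\qquad\|f^2\|_{\mathbb A}\le\|f\|_{\mathbb A}^2,\qquad\|f*g\|_{\mathbb A}\le\|f\|_2\|g\|_2 .$$

The proof has four steps.

- **A.** For each shift-invariant space, we find a log-concave weight under which no sequence concentrates at one instant.
- **B.** From this weight, we build windows under which the sequences have small $\mathbb A$-norm on average.
- **C.** We deduce (3) for any set of times that samples sequences of small $\mathbb A$-norm accurately.
- **D.** We show that the random schedule has this property.

The weight and the windows depend on the system. The property verified in Step D does not, which is why one schedule serves all systems.

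### A. A log-concave flat weight

Fix a shift-invariant space $V$ of dimension at most $N$. A finitely supported sequence $w\ge0$ is *$\alpha$-flat* if
$$w_ky_k^2\le\alpha\sum_aw_ay_a^2\qquad\text{for all }y\in V,\ k\in\mathbb Z .$$
Flatness is preserved by translation and by positive scaling. It is also preserved by the pointwise maximum of finitely many weights: at each $k$, apply the inequality for a weight attaining the maximum there.

A weight is *log-concave* if its support is an interval on which its logarithm is concave.

**Lemma 1.** *For every integer $m\ge1$, there is a nonzero, log-concave, $(N/m)$-flat weight supported in $[0,2m-2]$.*

*Proof.* Put $\alpha=N/m$, and parametrize $V$ as $y_k=v_k^{\mathsf T}z$ with $z\in\mathbb R^N$. We first find a flat weight, following the idea of [14]. For $\eta>0$ and $w\in[0,1]^m$, let
$$\ell_k(w)=w_kv_k^{\mathsf T}\Big(\eta\,\mathrm{Id}+\sum_{a=0}^{m-1}w_av_av_a^{\mathsf T}\Big)^{-1}v_k,\qquad 0\le k<m.$$
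Maximize $\sum_kw_k$ over the nonempty compact set on which all $\ell_k(w)\le\alpha$. Increasing $w_k$ does not increase $\ell_a$ for $a\ne k$. Hence, at a maximizer, each $k$ has $w_k=1$ or $\ell_k=\alpha$. Since $\sum_k\ell_k<N=m\alpha$, some $w_k$ equals $1$.

The Cauchy–Schwarz inequality gives
$$w_ky_k^2\le\alpha\Big(\eta\|z\|_2^2+\sum_aw_ay_a^2\Big).$$
A subsequential limit as $\eta\to0$ is therefore an $\alpha$-flat weight $w^0$ on $[0,m-1]$ with maximum $1$.

We now make the weight log-concave. Let $a_0$ and $a_1$ be the ends of the support of $w^0$. If $a_0=a_1$, we are done. Otherwise, let $F$ be the least concave majorant of $\log w^0$ on the real segment from $a_0$ to $a_1$. It is piecewise linear. The endpoints of its pieces are integers at which $F=\log w^0$. Define
$$w_k=\max_{b\in[a_0,a_1]}e^{F(b)}w^0_{k-b},$$
where $b$ ranges over integers. This is a maximum of scaled translates of $w^0$, so it is $\alpha$-flat. It vanishes outside $[2a_0,2a_1]$.

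For $k\in[2a_0,2a_1]$, concavity gives $\log w_k\le2F(k/2)$. Conversely, take a linear piece containing $k/2$, and let $a$ be an endpoint of that piece nearest to $k/2$. The integer $b=k-a$ lies in the same piece, so
$$\log w_k\ge F(a)+F(b)=2F(k/2).$$
Thus $\log w_k=2F(k/2)$, which is concave. ∎

### B. Windows with small Fourier norm

**Lemma 2.** *Let $m$ be a power of two. There are finitely many real sequences $g_J$, not all zero and supported in $[0,4m-4]$, such that for all $y\in V$,*
$$\sum_J\|g_Jy\|_{\mathbb A}^2\le\frac{4N\log_2(2m)}{m}\sum_J\|g_Jy\|_2^2 .$$

*Proof.* Take $w$ from Lemma 1, and put $d=\sqrt w$ and $\alpha=N/m$. For each interval $J$ of length $2,4,8,\dots,2m$, set
$$g_J=\frac{1}{|J|}\,(d\mathbf 1_J)*(d\mathbf 1_J).$$
Only finitely many of these sequences are nonzero.

Let $e_1,e_2,\dots$ be an orthonormal basis of $\{dy:y\in V\}$. Flatness says that $\sum_ie_i(a)^2\le\alpha$ for every $a$. Fix $y\in V$. By shift invariance, for each $b$ we can expand
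$$d_ad_by_{a+b}=\sum_ie_i(a)c_i(b),\qquad\text{with}\qquad\sum_ic_i(b)^2=\sum_aw_aw_by_{a+b}^2 .$$
Summing over $a,b\in J$ with $a+b$ fixed gives
$$|J|\,g_Jy=\sum_i(e_i\mathbf 1_J)*(c_i\mathbf 1_J).$$
The convolution bound and Cauchy–Schwarz now yield
$$\|g_Jy\|_{\mathbb A}^2\le\frac1{|J|^2}\sum_i\|e_i\|_{2,J}^2\sum_i\|c_i\|_{2,J}^2\le\frac{\alpha}{|J|}\sum_{b\in J}\sum_aw_aw_by_{a+b}^2 .$$
Each $b$ lies in exactly $\ell$ intervals of length $\ell$. Consequently,
$$\sum_J\|g_Jy\|_{\mathbb A}^2\le\alpha\log_2(2m)\sum_k(w*w)_k\,y_k^2 .$$

It remains to prove that $w*w\le4\sum_Jg_J^2$. Fix $k$, and put $\phi(a)=d_ad_{k-a}$. This sequence is log-concave and symmetric about $k/2$, so it is nonincreasing in $|a-k/2|$. List its values as $\phi^*_1\ge\phi^*_2\ge\cdots$. At most $2m-1$ of them are nonzero.

If $J=[c,c+\ell-1]$, then $\ell g_J(k)$ is the sum of $\phi$ over $J\cap(k-J)$. This intersection is an interval symmetric about $k/2$, with $(\ell-|k-2c-\ell+1|)_+$ points. For at least $\ell/2$ values of $c$ it has at least $\ell/2$ points, and then $g_J(k)\ge\phi^*_{\ell/2}/2$. Hence
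$$\sum_{|J|=\ell}g_J(k)^2\ge\frac\ell8(\phi^*_{\ell/2})^2\ge\frac14\sum_{\ell/2\le n<\ell}(\phi^*_n)^2 .$$
Sum over $\ell=2,4,8,\dots,2m$ and use $\sum_n(\phi_n^*)^2=(w*w)_k$. ∎

### C. A sufficient condition on the schedule

**Lemma 3.** *Let $M\ge4$, $R\ge0$, $T\subseteq\mathbb Z$ and $\delta=\mathbf 1_T$. Suppose that every real $f$ supported on an interval of length $M$ satisfies*
$$\Big|\sum_k(\delta_k-p)f_k^2\Big|\le\frac{\epsilon p}2\|f\|_2^2+R\|f\|_{\mathbb A}^2 . \tag{6}$$
*If $\epsilon pM\ge64RN\log_2M$, then (3) holds with $T$ in place of $T_j$.*

*Proof.* Let $y\in\mathcal E_N$, and let $V$ be the span of its translates. Choose a power of two $m$ with $4m\le M<8m$. Take the windows of Lemma 2, scaled so that $\omega=\sum_Jg_J^2$ has total sum $1$.

For $c\in\mathbb Z$, apply (6) to $f_k=g_J(k-c)y_k$ and sum over $J$. Lemma 2, applied to a translate of $y$, gives
$$\Big|\sum_k(\delta_k-p)\,\omega_{k-c}\,y_k^2\Big|\le\epsilon p\sum_k\omega_{k-c}\,y_k^2 .$$
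For $I=[a,b]$, sum this over $c\in[a-M,b]$. With $\Omega_k=\sum_{c=a-M}^b\omega_{k-c}$, we obtain
$$(1-\epsilon)p\sum_k\Omega_ky_k^2\le\sum_{k\in T}\Omega_ky_k^2\le(1+\epsilon)p\sum_k\Omega_ky_k^2 .$$
Since $\omega$ is supported in $[0,M-1]$, we have $\mathbf 1_I\le\Omega\le\mathbf 1_{I^{+M}}$. Both inequalities in (3) follow. ∎

### D. Verifying the condition

Put $\Lambda=\log(PL)$ and $\kappa=\lceil\log_2P\rceil$. The hypotheses of Theorems 1 and 2 allow us to assume $P\ge16$. Balls and diameters refer to the maximum norm.

**Lemma 4.** *Let $B$ be an interval of length at most $P$, and let $\eta>0$. The restrictions to $B$ of the real sequences with $\|f\|_{\mathbb A}\le1$ can be covered by at most $\exp(C\eta^{-2}\Lambda^2)$ balls of radius $\eta$. One ball suffices if $\eta\ge1$.*

*Proof.* Translate so that $B\subseteq[0,P-1]$. The restrictions lie in $[-1,1]^B$, which settles the case $\eta\ge1$. If $\eta<1/P$, a grid of at most $(3/\eta)^P\le\exp(3\eta^{-2})$ points suffices.

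Suppose that $1/P\le\eta<1$. Fourier inversion gives $f_k=\mathbb E\cos2\pi(k\theta+\varphi)$ for a random pair $(\theta,\varphi)\in[0,1)^2$, with any unused probability placed at $(0,1/4)$. By Hoeffding's inequality, some average of $n=\lceil8\eta^{-2}\log(4P)\rceil$ such cosines is within $\eta/2$ of $f$ on $B$. Rounding each $\theta$ and $\varphi$ down to a multiple of $1/(16P^2)$ changes the average by less than $1/(2P)\le\eta/2$. There are at most $(16P^2)^{2n}$ rounded averages. ∎

**Lemma 5.** *Let $|B|\le P$, and let $\delta_k$, $k\in B$, be independent Bernoulli variables with mean $p$. Suppose that, for each $1\le i\le\kappa$, the set $\mathcal F\subseteq[-1,1]^B$ is covered by at most $\exp(C_14^i\Lambda^2)$ balls of radius $2^{-i}$. Fix $0<\gamma\le1$. With probability at least $1-(PL)^{-3}$, every $f\in\mathcal F$ satisfies*
$$\Big|\sum_k(\delta_k-p)f_k^2\Big|\le\gamma p\|f\|_2^2+C\gamma^{-1}\Lambda^4,$$
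*where $C$ depends only on $C_1$.*

*Proof.* For real $a$, we have $e^{a-a^2}\le1+a+a^2$. Hence
$$\mathbb E\exp\big(a(\delta_k-p)-a^2(\delta_k+p)\big)\le1 .$$
By Markov's inequality, for a fixed vector $\Delta$ and fixed $\lambda,t>0$, the bound
$$\Big|\sum_k(\delta_k-p)\Delta_k\Big|\le\lambda\sum_k(\delta_k+p)\Delta_k^2+\frac t\lambda \tag{7}$$
fails with probability at most $2e^{-t}$.

For $f\in\mathcal F$, let $c^{(i)}$ be the centre of a covering ball of radius $2^{-i}$ that contains $f$. Set $f^{(i)}=(|c^{(i)}|-2^{-i})_+$ and $f^{(0)}=0$. Entrywise,
$$|f|-2^{1-i}\le f^{(i)}\le|f| .$$
Thus $\Delta^{(i)}=(f^{(i)})^2-(f^{(i-1)})^2$ satisfies $|\Delta^{(i)}|\le2^{3-i}|f|$, and
$$0\le f^2-\sum_{i=1}^\kappa\Delta^{(i)}\le4/P .$$

As $f$ varies, $\Delta^{(i)}$ takes at most $\exp(2C_14^i\Lambda^2)$ values. Apply (7) to each of them with
$$\lambda=\frac{\gamma4^i}{192\kappa},\qquad t=(2C_1+1)4^i\Lambda^2 .$$
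The total failure probability is at most $2\sum_{i\ge1}\exp(-4^i\Lambda^2)\le(PL)^{-3}$.

Outside this event, put $Z=|\sum_k(\delta_k-p)f_k^2|$ and sum over $i$. Since $\sum_k(\delta_k+p)f_k^2\le Z+2p\|f\|_2^2$, we get
$$Z\le\frac\gamma3\big(Z+2p\|f\|_2^2\big)+192(2C_1+1)\frac{\kappa^2\Lambda^2}{\gamma}+4 .$$
Rearranging and using $\kappa\le2\Lambda$ proves the lemma. ∎

For the random schedule, the variables $\mathbf 1_{T_j}(k)$ are independent Bernoulli variables with mean $p$ on any interval of length $P$. Apply Lemmas 4 and 5, with $\gamma=\epsilon/2$, to each of the $L$ actuators and each of the $P$ such intervals modulo the period. By homogeneity, with probability at least $1-1/P$, every $T_j$ satisfies (6) with $R=C\epsilon^{-1}\Lambda^4$. Since $\log_2M\le2\Lambda$, the hypothesis of Theorem 1 implies that of Lemma 3. This proves Theorem 1. ∎

*Proof of Proposition 2.* The indicator $\delta$ of the times assigned to the group labelled $\zeta$ satisfies
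$$\delta_k-p=\frac1G\sum_{n=1}^{G-1}\zeta^{-n}\chi^n(k)-\frac1G\mathbf 1_{\{P\mid k\}} .$$
By the Gauss sum formula, each nonprincipal character modulo $P$ has the form $\sum_{a=1}^{P-1}c_ae^{2\pi\mathrm iak/P}$ with $|c_a|=P^{-1/2}$. Summing geometric series, as in the Pólya–Vinogradov inequality, gives
$$\Big|\sum_{k\in B}(\delta_k-p)e^{2\pi\mathrm ik\theta}\Big|\le C\sqrt P\log P$$
for every $\theta$ and every interval $B$ of length $P$. Fourier inversion of $f^2$ and the bound $\|f^2\|_{\mathbb A}\le\|f\|_{\mathbb A}^2$ yield (6) with $R=C\sqrt P\log P$. Lemma 3 then applies with $M=P$. ∎

## Appendix B: Proof of Theorem 2

We prove (2) with $q=1$. We first establish it with an error term near the ends of the interval, and then remove that term using Theorem 1. Keep $\Lambda$ and $\kappa$ as above, and set
$$\gamma=\frac\epsilon{12},\qquad r=\Big\lceil\frac{C_2N\Lambda^4}{p\gamma^2}\Big\rceil,\qquad\beta=\frac{2N}r,\qquad\ell=3\kappa r .$$
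Here $C_2$ is a sufficiently large constant, and the constant of the theorem is chosen after it. We may then assume that $16\beta\le1$ and $8\ell\le2\kappa\ell\le M\le P$.

### A. A local Fourier bound

Let $z\in\mathcal E_{2N}$, and let $B$ be an interval. We claim that there is a real, finitely supported $f$ with
$$f=z\text{ on }B,\qquad\|f\|_{\mathbb A}\le\sqrt\beta\,\|z\|_{2,B^{+r}} . \tag{8}$$

Consider the Hankel matrix $(z_{a+b})$ with $a\in[0,r-1]$ and $b\in B-[0,r-1]$. Its rank is at most $2N$, and its squared Frobenius norm is at most $r\|z\|^2_{2,B^{+r}}$. Let $rf_k$ be the sum of its entries with $a+b=k$. Then $f=z$ on $B$.

A singular value decomposition writes $rf=\sum_i\sigma_i\,u_i*v_i$ with unit vectors $u_i,v_i$. Therefore
$$r\|f\|_{\mathbb A}\le\sum_i\sigma_i\le\sqrt{2Nr}\,\|z\|_{2,B^{+r}},$$
which proves (8).

### B. Sampling on short intervals

Fix an interval $B$ of length at most $\ell$. For $0\le i\le3\kappa$, put $B_i=B^{+(\ell-ir)}$, and let
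$$\mathcal Y=\{y\in\mathcal E_N:\|y\|_{1,B_0}\le1\}.$$
We construct partitions $\mathcal P_i$ of $\mathcal Y$ whose cells have diameter at most $2^{1-i}$ on $B_i$. The partition $\mathcal P_0$ has one cell.

Given a cell of $\mathcal P_i$, fix a member $y'$. For any member $y$, the difference $z=y-y'$ lies in $\mathcal E_{2N}$ and satisfies
$$\|z\|_{2,B_i}^2\le\|z\|_{1,B_i}\|z\|_{\infty,B_i}\le2^{2-i}.$$
By (8), $z$ agrees on $B_{i+1}$ with a sequence of $\mathbb A$-norm at most $(2^{2-i}\beta)^{1/2}$. Cover these restrictions by balls of radius $2^{-i-1}$, using Lemma 4 with $\eta^{-2}=16\beta2^i$. This splits the cell into at most $\exp(C\beta2^i\Lambda^2)$ cells of the required diameter. No splitting is needed when $16\beta2^i\le1$.

Let $i_0$ be the integer with $1<16\beta2^{i_0}\le2$. Then $1\le i_0\le\kappa$, because $2/P\le\beta\le1/16$. The partition $\mathcal P_{i_0}$ has one cell, which contains $0$. Hence every $y\in\mathcal Y$ satisfies $|y|\le2^{1-i_0}<32\beta$ on $B$.

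Let $\mathcal F\subseteq[0,1]^B$ consist of the restrictions of $\sqrt{|y|/(32\beta)}$ for $y\in\mathcal Y$. For $1\le i\le\kappa$, the partition $\mathcal P_{i_0+2i}$ has at most $\exp(C4^i\Lambda^2)$ cells. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, the image of each cell in $\mathcal F$ has diameter at most $2^{-i}$. Lemma 5, with $\delta=\mathbf 1_{T_j}$, therefore gives
$$\Big|\sum_{k\in B}(\delta_k-p)|y_k|\Big|\le\gamma p+C\beta\gamma^{-1}\Lambda^4\le2\gamma p\qquad(y\in\mathcal Y),$$
where the last inequality holds for large $C_2$.

There are at most $P^2L$ choices of $B$ and $j$ modulo the period. By homogeneity, with probability at least $1-1/P$,
$$\|y\|_{1,\,T_j\cap B}\ge p\|y\|_{1,B}-2\gamma p\|y\|_{1,B^{+\ell}}$$
for all these choices and all $y\in\mathcal E_N$.

Cut an arbitrary interval $I$ into consecutive blocks of length $\ell$, the last possibly shorter. Each integer lies in at most three enlarged blocks, so
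$$\|y\|_{1,\,T_j\cap I}\ge p\|y\|_{1,I}-6\gamma p\|y\|_{1,I^{+\ell}} . \tag{9}$$

### C. Removing the error term

Apply Theorem 1 with accuracy $1/2$ and margin $M-\kappa\ell\ge M/2$. Its conclusion and (9) hold together with probability at least $1-2/P$. Fix $y$, $I$ and $j$, and put $\mu_i=\|y\|_{1,I^{+i\ell}}$. There are two cases.

(a) Suppose that $\mu_{i+1}\le2\mu_i$ for some $0\le i<\kappa$. Applying (9) to $I^{+i\ell}$ gives
$$\|y\|_{1,\,T_j\cap I^{+M}}\ge(1-12\gamma)p\mu_i\ge(1-\epsilon)p\mu_0 .$$

(b) Otherwise, $\mu_\kappa-\mu_{\kappa-1}\ge2^{\kappa-1}\mu_0\ge4\ell\mu_0$. The left side is a sum of $2\ell$ terms, so $|y_k|\ge2\mu_0$ for some $k\in I^{+\kappa\ell}$. Theorem 1, applied to the interval $\{k\}$, gives
$$\|y\|_{1,\,T_j\cap I^{+M}}\ge\|y\|_{2,\,T_j\cap I^{+M}}\ge\sqrt{p/2}\,|y_k|\ge p\mu_0 .$$

In both cases (2) holds with $\Gamma=1/((1-\epsilon)p)$. ∎

## Appendix C: Proof of Theorem 3

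### A. The bounds in (4)

Take $y\equiv1$ in (2) and sum over $j$. This gives $L|I|\le\Gamma s(|I|+2M)$. Letting $|I|\to\infty$ proves the first bound.

Next take $I=\{0\}$ and $j\notin\mathcal S_0$. Suppose that $T_j\cap[-M,M]$ has fewer than $N$ elements. The monic polynomial with exactly these simple roots belongs to $\mathcal E_N$ and is nonzero at $0$, contradicting (2). Thus at least $L-s$ actuators are each scheduled at least $N$ times during the other $2M$ instants of $[-M,M]$. Hence $(L-s)N\le2Ms$.

### B. A cube of idle times

By (4), $M\ge\max\{1,N/(2L)\}$. After adjusting $c$, it therefore suffices to prove (5) when $N$ is large in terms of $L$. We will find a set of idle times whose indicator is close to a sum of $N$ exponentials.

Let $I=[1,M]$, and let $n\in\{3M,3M+1\}$ be odd. Some actuator $j$ is idle on a set $E_0\subseteq I$ with $|E_0|\ge M/L$. Regard $E_0$ as a subset of $\mathbb Z_n$, where it has density at least $1/(4L)$. Let $\nu$ be the largest integer with $(8L)^{2^\nu}\le\sqrt n$. For large $N$, we have $\nu\ge1$ and $5^\nu\le\sqrt n$.

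For $i=1,\dots,\nu$, we choose $a_i\in\mathbb Z_n$ and set $E_i=E_{i-1}\cap(E_{i-1}-a_i)$, maintaining
$$|E_i|\ge2n(8L)^{-2^i}. \tag{10}$$
This bound holds for $i=0$. At step $i$, call $a$ *forbidden* if $a$ or $2a$ equals $\sum_{l<i}c_la_l$ for some integers $|c_l|\le2$. Since $n$ is odd, there are at most $2\cdot5^{i-1}\le|E_{i-1}|/2$ forbidden values. Now
$$\sum_{a\in\mathbb Z_n}|E_{i-1}\cap(E_{i-1}-a)|=|E_{i-1}|^2,$$
and the forbidden values contribute at most half of this sum. Some other value $a_i$ therefore gives $|E_i|\ge|E_{i-1}|^2/(2n)$, which maintains (10).

By construction, there is no nontrivial relation $\sum_ic_ia_i=0$ in $\mathbb Z_n$ with all $|c_i|\le2$. For any $k_0\in E_\nu$, the set
$$Q=k_0+\{0,a_1\}+\dots+\{0,a_\nu\}$$
lies in $E_0$ and has $2^\nu$ elements.

### C. Approximating the cube

Let $f=\mathbf 1_Q$, and let $\hat f(t)=\sum_kf_ke^{-2\pi\mathrm ikt/n}$ for $t\in\mathbb Z_n$. Then
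$$|\hat f(t)|=\prod_{i=1}^\nu2\,|\cos(\pi ta_i/n)| .$$
For $0\le v\le1$, we have $2-9v+11v^2-4v^4=(2v-1)^2(1-v)(2+v)\ge0$. With $v=|\cos(\varphi/2)|$, this becomes
$$2|\cos(\varphi/2)|\le\frac{12+7\cos\varphi-\cos2\varphi}{9}.$$
Multiply these bounds for $\varphi=2\pi ta_i/n$ and average over $t$. Because the $a_i$ satisfy no relation with coefficients of size at most $2$, only the product of the constant terms survives. Thus
$$\frac1n\sum_t|\hat f(t)|\le(4/3)^\nu .$$

At most $N$ coefficients of $\hat f$ exceed $(n/N)(4/3)^\nu$ in modulus. Keep these, set the others to zero, and invert the transform. The result is a real, $n$-periodic sequence $y\in\mathcal E_N$. By Parseval's identity,
$$\|f-y\|_{2,\mathbb Z_n}^2\le\frac nN\Big(\frac43\Big)^{2\nu}=\eta^22^\nu,\qquad\text{where}\quad\eta^2=\frac nN\Big(\frac89\Big)^\nu .$$

The interval $I^{+M}$ has $3M\le n$ points, so it embeds in $\mathbb Z_n$. On this interval, $f$ is supported in $I$ and vanishes on $T_j$. Hence
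$$\|y\|_{2,I}\ge(1-\eta)2^{\nu/2},\qquad\|y\|_{2,\,T_j\cap I^{+M}}\le\eta\,2^{\nu/2}.$$
Condition (2) forces $\eta\ge1/(1+\sqrt\Gamma)$, and therefore
$$4M\ge n\ge\frac{N\,(9/8)^\nu}{(1+\sqrt\Gamma)^2}.$$
Finally, $(9/8)^6>2$, the maximality of $\nu$ gives $2^\nu>\log n/(4\log(8L))$, and $n\ge N/L$. Together these prove (5). ∎

## References

[1] G. Joseph and C. R. Murthy, "Controllability of linear dynamical systems under input sparsity constraints," *IEEE Trans. Autom. Control*, vol. 66, no. 2, pp. 924–931, 2021; arXiv:1912.12224.

[2] M. Siami, A. Olshevsky, and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," *IEEE Trans. Autom. Control*, vol. 66, no. 4, pp. 1686–1701, 2021.

[3] L. Ballotta, G. Joseph, and I. R. Thete, "Pointwise-sparse actuator scheduling for linear systems with controllability guarantee," arXiv:2407.12125, 2024.

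[4] K. P. V. S. Kondapi, C. Sriram, G. Joseph, and C. R. Murthy, "Sparse actuator scheduling for discrete-time linear dynamical systems," arXiv:2407.00385, 2024.

[5] K. P. V. S. Kondapi, C. Sriram, G. Joseph, and C. R. Murthy, "Discrete-time linear dynamical system control using sparse inputs with time-varying support," arXiv:2506.18514, 2025.

[6] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[7] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[8] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

[9] F. Dai and V. Temlyakov, "Random points are good for universal discretization," *J. Math. Anal. Appl.*, vol. 529, 2024.

[10] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," in *Proc. FOCS*, 2016.

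[11] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032, 2026.

[12] T. Erdélyi, C. Musco, and C. Musco, "Fourier sparse leverage scores and approximate kernel learning," in *Proc. NeurIPS*, 2020.

[13] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, 2024, revised 2026.

[14] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[15] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

[16] E. Szemerédi, "On sets of integers containing no four elements in arithmetic progression," *Acta Math. Acad. Sci. Hungar.*, vol. 20, 1969.
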